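\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assump}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Vio}{\mathcal{V}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\tilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Kernel-Independent Regret in Contextual Black-Box Optimization
under Time-Average Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks what is gained when the unknown constraints of a contextual
black-box optimization problem have to hold only on time average. Known regret
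bounds grow with the complexity of the kernel, just as they do for per-step
constraints. We show that the two requirements separate when the optimum is
nondegenerate. If the optimum in each context is fixed by its active
constraints, one can attain $\Ot(\sqrt T)$ regret against the dynamic optimum
with zero time-average violation. This holds for adaptively chosen contexts of
any dimension and for every bounded kernel that is smooth in the control
parameters, whatever its information gain. For nondegenerate optima with free
directions the regret is $\Ot(T^{2/3})$. Neither kernel-independent exponent
can be improved. On problems of the first kind, charging for per-step
violations raises the optimal kernel-independent rate to $T^{3/4}$, and
forbidding them raises it to $T$. Without nondegeneracy the violation is still
zero, and the information gain is paid only on the degenerate steps.
\end{abstract}

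\section{Introduction}

Controller parameters are often tuned during operation, while measured
disturbances such as weather or prices keep moving the best setting. The cost
and the constraints are then unknown functions of both the parameters and this
context. There are usually few parameters. The context, however, may be a whole
forecast or a long vector of prices, and its effect is the hard part to learn.

Bayesian optimization offers three ways to treat the constraints. Safe methods
forbid any violation~\cite{sui}. Other methods bound the sum of the per-step
violations~\cite{config}. A third option is to constrain only the time
average~\cite{zhou}. Xu, Jiang, Svetozarevic and Jones~\cite{pdcbo} developed
this option for adversarial contexts. Their PDCBO algorithm has zero average
violation and regret $\Oh(\gamma_T\sqrt T)$ against the per-context optimum,
provided that the information gain $\gamma_T$ is $o(\sqrt T)$. For a Mat\'ern
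kernel of smoothness $\nu$, this needs a total input dimension below $2\nu$.

Reductions to regression~\cite{slivkins,sarkar,pandit} cover more general
models. With finitely many actions, their bounds are at best of order
$\sqrt{TU_T}$, where $U_T$ is the cumulative squared error of the regression.
For an arbitrary kernel this gives $T^{3/4}$~\cite{squarecb}. In the worst case
the complexity of the kernel cannot be avoided, even without
constraints~\cite{ma}. For strongly convex costs that are only H\"older in the
context, the optimal rate also deteriorates with the context
dimension~\cite{akhavan}. These results leave open whether a time-average
constraint is statistically any cheaper than a per-step one.

We answer this question under the usual nondegeneracy conditions of nonlinear
programming. For a general kernel the constraint boundary cannot be located to
better than $T^{-1/4}$ per step. Each such error changes the cost at first
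order, at a rate given by an unknown multiplier that depends on the context.
Nevertheless, all these first-order terms can be made to cancel. Our
contributions are the following.
\begin{itemize}
\item We give an algorithm with regret $\Ot(\sqrt T)$ when the optima are fixed
by their active constraints, and $\Ot(T^{2/3})$ when they are nondegenerate but
have free directions. The bounds involve neither the information gain nor the
context dimension (Thm.~\ref{thm:main}).
\item The same algorithm has zero average violation at all times after
$\Ot(\sqrt T)$ steps. This part needs no nondegeneracy and no growth condition
on $\gamma_T$.
\item We prove matching lower bounds, and show that both per-step formulations
are polynomially harder. The separation holds for every Mat\'ern kernel with
$\nu>2$ (Thm.~\ref{thm:lower}).
\end{itemize}

The algorithm builds on constraint adaptation and modifier adaptation from
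process control~\cite{chachuat,marchetti,delrio}, which correct a nominal
problem by measured offsets. The second-order error is in the spirit of Neyman
orthogonality~\cite{dml}. Making residuals uncorrelated with a whole class of
test functions is the idea of defensive forecasting~\cite{vovk}. Our main new
step, Lem.~\ref{lem:lin}, bounds the regret and every constraint by one
observable linear loss.

\section{Problem Formulation}

At step $t\in[T]$ the learner sees a context $z_t\in\mathcal Z$ and selects
$\theta_t\in\Theta$. The problem attached to a context $z$ is
\begin{equation}\label{eq:prob}
\min_{\theta\in\Theta} f(\theta,z)\quad\text{subject to}\quad
g_i(\theta,z)\le0,\quad i\in[N],
\end{equation}
with a solution $\theta^*(z)$. Here $\Theta\subset\R^{n_\theta}$ is a compact
polytope with nonempty interior, such as a box, and $\mathcal Z$ is any
measurable space. We write $g=(g_i)_{i=1}^N$, $g_0=f$ and $x_t=(\theta_t,z_t)$.
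The context $z_t$ may depend on $f$, $g$ and the entire past. No convexity is
assumed.

\begin{assump}\label{as:rkhs}
For $i=0,\dots,N$, the function $g_i$ has norm at most $C\ge1$ in a reproducing
kernel Hilbert space (RKHS) $\Hil_i$ with a known kernel $k_i$, and
$k_i(x,x)\le1$.
\end{assump}

\begin{assump}\label{as:noise}
The learner observes $y_{i,t}=g_i(x_t)+\nu_{i,t}$ for $i=0,\dots,N$. Given the
past and $x_t$, each $\nu_{i,t}$ is centered and $\sigma$-sub-Gaussian.
\end{assump}

\begin{assump}\label{as:slater}
There is $\xi>0$ such that $\min_\theta\max_{i\in[N]}g_i(\theta,z)\le-\xi$ for
every $z$.
\end{assump}

These three assumptions follow~\cite{pdcbo}. We add smoothness in the
parameters only.

\begin{assump}\label{as:smooth}
There are $L\ge1$ and $\alpha\in(0,1]$ such that, for all $h\in\Hil_i$ and all
$z$, the partial derivatives of $h(\cdot,z)$ of order at most two are bounded
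by $L\|h\|$ and are $\alpha$-H\"older with constant $L\|h\|$.
\end{assump}

Assumption~\ref{as:smooth} concerns only the restriction of the kernel to a
fixed context. It holds for the squared exponential kernel and for Mat\'ern
kernels with $\nu>2$, with $L$ independent of the context dimension. It also
holds for the product of such a kernel on $\Theta$ with \emph{any} bounded
kernel on $\mathcal Z$.

A \emph{slice} is a $C^2$ map $m=(m_0,m_g):\Theta\to\R\times\R^N$. The true
slice at $z$ is $m_z=(f(\cdot,z),g(\cdot,z))$. Let $|m|$ be the maximum, over
$\theta\in\Theta$ and $k\le2$, of the Euclidean norm of the array of all $k$-th
order derivatives of $m$ at $\theta$. Let $\M$ be the set of slices whose
components obey the bounds of Assumption~\ref{as:smooth} with $LC$ in place of
$L\|h\|$. This set is convex, is compact for $|\cdot|$, and contains every
$m_z$. For a \emph{modifier} $v=(a,b)\in\R^{n_\theta}\times\R^N$, define
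\begin{equation}\label{eq:value}
J_m(v)=\min\{m_0(\theta)-a^\top\theta:\ \theta\in\Theta,\ m_g(\theta)\le b\}.
\end{equation}
For any minimizer $\theta$, the vector $-\theta$ is a supergradient of $J_m$ in
$a$. So where $J_m$ is differentiable, the minimizer is unique and equals
$-\nabla_aJ_m(v)$.

\begin{definition}\label{def:types}
Fix $\kappa\in(0,1]$. A slice $m$ is \emph{stable} if $J_m$ is finite and has a
$(1/\kappa)$-Lipschitz gradient on the ball $\|v\|<\kappa$. A stable slice is
\emph{pinned} if on this ball the minimizer does not depend on $a$. It is
\emph{regular} if on this ball the minimizer stays at distance at least
$\kappa$ from the boundary of $\Theta$. A context $z$ is called pinned or
regular if $m_z$ is.
\end{definition}

The constraints $g_i$ may be active at a regular context, and the active set
may vary with the context. The definition quantifies familiar conditions.

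\begin{proposition}\label{prop:nlp}
Suppose that the problem $J_m(0)$ has a unique global solution $\theta^*$.
\begin{enumerate}
\item[(i)] If exactly $n_\theta$ constraints are active at $\theta^*$, counting
the facets of $\Theta$, with linearly independent gradients and positive
multipliers, then $m$ is pinned for some $\kappa$.
\item[(ii)] If $\theta^*$ is interior to $\Theta$, the active gradients are
linearly independent, and the strong second-order sufficient condition holds,
then $m$ is regular for some $\kappa$.
\end{enumerate}
In each case one $\kappa$ serves a neighborhood of $m$. Hence one $\kappa$
serves any compact family of such slices.
\end{proposition}

Case (i) is the operating regime for which constraint adaptation was
designed~\cite{chachuat}. The simplest instance is a scalar setpoint that
trades energy against comfort, with $\partial_\theta f<0<\partial_\theta g$ and
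$g$ crossing zero inside $\Theta$. Another is randomization over finitely many
controllers, when the resulting linear program is nondegenerate.

\section{Performance Metric}

We use the contextual regret and the violation of~\cite{pdcbo}. For comparison
we also record the sum of the per-step violations:
\[
\Reg_T=\sum_{t=1}^T\big(f(x_t)-f(\theta^*(z_t),z_t)\big),\qquad
\Vio_T=\Big\|\Big[\sum_{t=1}^Tg(x_t)\Big]^+\Big\|,\qquad
\Vio_T^+=\sum_{t=1}^T\big\|[g(x_t)]^+\big\|.
\]
Let $T_1$ be the number of steps whose context is not pinned. Let $T_2\le T_1$
be the number whose context is neither pinned nor regular. The learner knows
neither these counts nor the type of any context.

Outside the lower bounds, a \emph{constant} depends only on
$\Theta,N,C,\sigma,\xi,L,\alpha,\kappa$, which the learner knows. Constants do
not depend on $\mathcal Z$ or on any other property of the kernels. The symbol
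$\Oh$ hides constants. The symbol $\Ot$ also hides a fixed power of
$\ln(2T/\delta)$, where $\delta\in(0,1)$ is the failure probability.

\section{Gaussian Process Regression and Modifiers}

Gaussian process regression is needed only for degenerate contexts. Define
\[
\gamma_S=\max_i\sup_{x_1,\dots,x_S}\tfrac12\ln\det\big(I+(k_i(x_p,x_q))_{p,q\le S}\big),
\qquad\gamma_0=0.
\]
This sequence is nondecreasing and $\gamma_{2S}\le2\gamma_S$. Given $S$ data
points and regularization parameter one, let $\underline g_i$ be the posterior
mean minus $C+\sigma\sqrt{2(\gamma_S+1+\ln(5(N+1)/\delta))}$ posterior standard
deviations. The following result is standard~\cite{abbasi,chowdhury}; see also
Lemmas 1 and 2 of~\cite{pdcbo}.

\begin{lemma}\label{lem:gp}
Consider a subsequence of steps, each selected before its noise is drawn. Let
$\underline g_{i,t}$ be computed from its members before $t$. With probability
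at least $1-\delta/5$, for all $i$, $t$ and $S$, we have
$\underline g_{i,t}\le g_i$ everywhere, and the sum of
$g_i(x_t)-\underline g_{i,t}(x_t)$ over the first $S$ members is
$\Ot((1+\gamma_S)\sqrt S)$.
\end{lemma}

For the other contexts we use a stable \emph{nominal} slice $\hat m\in\M$,
which has to be accurate only to within a constant. Write
$(\hat\theta(v),\hat\mu(v))=-\nabla J_{\hat m}(v)$ for the solution and the
multiplier of its modified problem. Given a slice $m$ with mismatch
$d=m-\hat m$, define the residual
\begin{equation}\label{eq:H}
H(v)=v+F(v),\qquad
F(v)=\Big(\nabla d_0(\hat\theta(v))+\sum_{i=1}^N\hat\mu_i(v)\nabla d_i(\hat\theta(v)),\
d_g(\hat\theta(v))\Big).
\end{equation}
Modifier adaptation seeks a zero of $H$~\cite{marchetti}. The $b$-part $H^b$
can be measured directly, while the $a$-part requires a dither. The quantities
to be controlled are
\[
\ell_0(\theta)=m_0(\theta)-J_m(0),\qquad
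\ell_i(\theta)=m_i(\theta)\ \ (i\in[N]),\qquad
\ell_{N+1}(\theta)=\|[m_g(\theta)]^+\|^2 .
\]
Let $B=\{v:\|v\|\le\kappa/2\}$. Let $P(a,b)=(0,b)$ if $\hat m$ is pinned, and
let $P$ be the identity otherwise.

\begin{lemma}[Linearization]\label{lem:lin}
There are constants $\rho,s>0$ with the following property. Every stable
$\hat m\in\M$ determines $\Oh(1)$-Lipschitz maps
$\Psi^0,\dots,\Psi^{N+1}:\M\to B$ with a common $a$-part, such that
\begin{equation}\label{eq:lin}
s\,\ell_j(\hat\theta(v))+\tfrac14\|P(v-v^*)\|^2\le\ip{PH(v)}{v-\Psi^j(m)}
\end{equation}
for all $j$, all $v\in B$ and all $m\in\M$ with $|m-\hat m|\le\rho$. Here
$v^*=\Psi^{N+1}(m)$.
\end{lemma}

The vector $PH(v)$ in~\eqref{eq:lin} is the same for every $j$, and only the
comparator changes. One learner with small \emph{linear} regret therefore
controls the cost and all constraints together.

\section{Algorithm and Theoretical Guarantees}

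Alg.~\ref{alg:main} uses two subroutines, both constructed in the Appendix. The
\emph{coarse estimator} proposes a nominal slice $\hat m_t$ at every step. It
learns from occasional probes in $\mathcal I=\{0,\dots,N\}\times\mathcal G$,
where $\mathcal G\subset\Theta$ is a grid of constant size. A \emph{predictor}
proposes a modifier $v_t\in B$ and then receives a vector $\zeta_t$. Under the
losses $\ip{\zeta_t}{\cdot}$ it competes with each sequence
$\Psi_t^j(m_{z_t})$, where $\Psi_t^j$ are the maps determined by $\hat m_t$.

One run of the predictor, of length $S=T$, serves all pinned steps. Regular
steps are served by successive runs of lengths $S=1,2,4,\dots$, with dither
radius $r=\kappa S^{-1/6}$. Except when computing $\underline g_{i,t}$, we clip
observations to $[-Y,Y]$, where $Y=C+2\sigma\sqrt{\ln T}$. We write
$\tilde y_t=y_t-\hat m_t(\theta_t)$ for the measured mismatch.

\begin{algorithm}[htbp]
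\caption{Contextual Modifier Adaptation, with reserve parameter $M$.}
\label{alg:main}
\begin{algorithmic}[1]
\For{$t\in[T]$}
\State Observe $z_t$ and obtain $\hat m_t$ from the coarse estimator.
\If{a fresh coin with bias $T^{-1/2}$ shows heads}
\State \textbf{Probe:} draw $(i,\theta_t)$ uniformly from $\mathcal I$, apply
$\theta_t$, and give $y_{i,t}$ to the coarse estimator.
\ElsIf{$\max_{i\in[N]}\sum_{\tau<t}y_{i,\tau}>-3CM$}
\State \textbf{Repair:} apply
$\theta_t\in\arg\min_\theta\max_{i\in[N]}\hat m_{t,i}(\theta)$.
\ElsIf{$\hat m_t$ is pinned}
\State \textbf{Pinned step:} obtain $v_t=(a_t,b_t)$, apply
$\theta_t=\hat\theta(v_t)$, and return $\zeta_t=(0,\,b_t+\tilde y_{g,t})$.
\ElsIf{$\hat m_t$ is regular}
\State \textbf{Regular step:} obtain $v_t$, and draw $u_t$ uniformly from
$\{\pm\mathbf e_1,\dots,\pm\mathbf e_{n_\theta}\}$.
\State Apply $\theta_t=\hat\theta(v_t)+ru_t$, and return
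$\zeta_t=v_t+\big(\frac{n_\theta}{r}(\tilde y_{0,t}+\hat\mu(v_t)^\top\tilde y_{g,t})u_t,\ \tilde y_{g,t}\big)$.
\Else
\State \textbf{Fallback:} apply
$\theta_t\in\arg\min\{\underline g_{0,t}(\theta,z_t):\underline g_{i,t}(\theta,z_t)\le0,\ i\in[N]\}$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The fallback is the optimistic rule of~\cite{config}. It uses data from earlier
fallback steps only, and applies an arbitrary point if its problem is
infeasible. The dither gives a one-point gradient estimate as
in~\cite{flaxman}. The repair rule resembles the budget test of conservative
bandits~\cite{conservative}, but it needs no known safe action.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:rkhs}--\ref{as:smooth} hold, and fix $\kappa\in(0,1]$.
There is a choice $M=\Ot(\sqrt T)$ for which, with probability at least
$1-\delta$, Alg.~\ref{alg:main} satisfies
\[
\Reg_T\le\Ot\Big(\sqrt T+T_1^{2/3}+\gamma_{T_2}\sqrt{T_2}\Big)
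\qquad\text{and}\qquad
\Vio_t=0\ \text{ for all }\ (1+2C/\xi)M\le t\le T .
\]
In particular, $\Reg_T\le\Ot(T^{2/3})$ if every context is pinned or regular.
If every context is pinned, then $\Reg_T\le\Ot(\sqrt T)$, and in addition
$\Vio_T^+\le\Ot(T^{3/4})$.
\end{theorem}

\emph{\textbf{Proof Sketch}} Along any context sequence, the slices of a
function in an RKHS ball can be tracked to accuracy $\eta$ with
$\Oh(\eta^{-2})$ corrections, whatever the kernel. At constant accuracy, this
yields a nominal slice that is correct on all but $\Ot(\sqrt T)$ steps. Using
all accuracies at once yields a predictor with $\Ot(\sqrt T)$ linear regret
against Lipschitz functions of the true slice. Lem.~\ref{lem:lin} converts this
into bounds on the cost and the constraints. A dither changes the bound for a
run to $\sqrt S/r+Sr^2$. The repair steps remove the remaining violation at a
proportional cost. Complete proofs are in the Appendix.

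\begin{remark}
Treating regular steps as fallback steps gives
$\Ot(\sqrt T+\gamma_{T_1}\sqrt{T_1})$ by the same proof. Up to constants and
logarithms, this is never worse than the bound of~\cite{pdcbo}, and it is the
better choice for very smooth kernels. For a Mat\'ern-$5/2$ kernel with two
parameters and four prices, the dimensions of the reactor in~\cite{pdcbo}, the
bound $\gamma_T\sqrt T$ is not sublinear. Our bounds for nondegenerate problems
remain $\sqrt T$ and $T^{2/3}$.
\end{remark}

\begin{remark}
Thm.~\ref{thm:main} is a statement about the number of experiments. The
constants grow with $1/\kappa$, the grid is exponential in $n_\theta$, and the
general predictor takes time exponential in $T$. There is a cheap version when
a nominal slice in $\M$ within $\min\{\rho,\xi/4\}$ of $m_z$ is given for each
$z$, with the same type as $m_z$. Suppose that the coordinates of
$z\mapsto\Psi^j(m_z)$ have bounded norm in the RKHS of a bounded kernel
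$k_{\mathcal Z}$. Then probes are unnecessary, and in the proof of
Lem.~\ref{lem:pred} one may take
$\bar v_t=-(G\sqrt S)^{-1}\sum_\tau k_{\mathcal Z}(z_\tau,z_t)\bar\zeta_\tau$,
summed over the earlier steps of the run. This is online gradient descent in
that RKHS, with regret of order $G\sqrt S$~\cite{zinkevich}. The theorem then
holds with constants that also depend on that norm. Each pinned or regular step
solves one nominal problem and updates a kernel-weighted integrator.
\end{remark}

\section{Comparison with Per-Step Constraints}

We compare the three formulations through lower bounds that apply to all
algorithms. Let $\Theta=[-1,1]$ and $N=1$, with independent standard Gaussian
noise. Say that a kernel has \emph{index} $q\ge1$ if its RKHS contains
$1,\theta,\theta^2$ and the following holds for some $c_k$. For every $K$ there
are contexts $z^1,\dots,z^K$ and functions $\varphi_j$ on $\mathcal Z$, with
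$\varphi_j(z^l)=\mathbf 1\{j=l\}$ and $\sum_j|\varphi_j|\le1$, such that every
$u=\sum_jc_j\varphi_j$ satisfies
\begin{equation}\label{eq:index}
\|u\|^2+\|\theta u\|^2\le c_kK^{q-1}\sum\nolimits_jc_j^2 .
\end{equation}

The kernel $\frac16(1+\theta\theta'+(\theta\theta')^2)(1+z^\top z')$ on
probability sequences $z$ has index $1$, with $\varphi_j(z)=z_j$. Only $T$
coordinates of $z$ will be used. The Mat\'ern kernel on
$\Theta\times[0,1]^{n_z}$ has index $q=1+(2\nu+1)/n_z$. Indeed, its RKHS is the
Sobolev space of order $p=\nu+(n_z+1)/2$. Disjoint smooth bumps $\varphi_j$ of
width $w\asymp K^{-1/n_z}$ give~\eqref{eq:index} with the factor
$w^{n_z-2p}\asymp K^{q-1}$, by scaling for integer $p$ and by interpolation
otherwise.

\begin{theorem}\label{thm:lower}
Let $f$ and $g$ use a kernel of index $q$. Take $\xi=1/2$, $\kappa=1/4$, and
$C$ large enough for this kernel. Call a problem pinned or regular if all its
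contexts are. The following hold for every algorithm, with contexts fixed in
advance.
\begin{enumerate}
\item[(a)] If $\Vio_T=0$ with probability at least $0.99$ on all pinned
problems, then on one of them $\Reg_T=\Omega(\sqrt T)$ with probability at
least $0.9$.
\item[(b)] On some pinned problem,
$\E[\Reg_T+2\Vio_T^+]=\Omega(T^{(q+2)/(2q+2)})$.
\item[(c)] If $\Vio_T^+=0$ with probability at least $0.99$ on all pinned
problems, then on one of them $\Reg_T=\Omega(T^{(q+1)/(2q)})$ with probability
at least $0.9$.
\item[(d)] On some regular problem, $\E\Reg_T=\Omega(T^{(q+1)/(2q+1)})$.
\item[(e)] On some problem with no nondegeneracy,
$\E\Reg_T=\Omega(T^{(q+2)/(2q+2)})$.
\end{enumerate}
The problems used in (a)--(c) are also regular.
\end{theorem}

The exponents in (b) and (c) exceed $1/2$ for every $q$. So the time-average
formulation is strictly easier for every Mat\'ern kernel with $\nu>2$, and the
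gap widens with $n_z$. Part (e) is essentially known~\cite{squarecb}. It shows
that no worst-case bound could reach the rates of Thm.~\ref{thm:main}. Taking
$q=1$ gives Tab.~\ref{tab:rates}.

\begin{table}[htbp]
\centering
\caption{Best rates that hold uniformly over kernels.}\label{tab:rates}
\begin{tabular}{|l|c|c|c|}
\hline
Criterion & Pinned & Pinned or regular & Arbitrary\\
\hline
$\Reg_T$ subject to $\Vio_T=0$ & $\tilde\Theta(T^{1/2})$ & $\tilde\Theta(T^{2/3})$ & $\Omega(T^{3/4})$\\
$\Reg_T+2\Vio_T^+$ & $\tilde\Theta(T^{3/4})$ & $\Omega(T^{3/4})$ & $\Omega(T^{3/4})$\\
$\Reg_T$ subject to $\Vio_T^+=0$ & $\Omega(T)$ & $\Omega(T)$ & $\Omega(T)$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

Requiring constraints only on average changes the statistical difficulty of
online tuning. When the active constraints fix the optimum, an unknown
nonparametric dependence on the context costs $\Ot(\sqrt T)$. By the proof of
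Thm.~\ref{thm:lower}(a), a single unknown offset already costs $\sqrt T$.
Per-step constraints do not share this property. It remains open whether the
kernel-independent rates can be attained in polynomial time in full generality.

\appendix
\section{Appendix}

We first prove the two deterministic statements. We then construct the
subroutines, bound the regret and the violation, and prove the theorems.

\subsection{Proof of Proposition~\ref{prop:nlp}}

Extend slices to a neighborhood of $\Theta$ by a bounded linear extension
operator, and count the facets of $\Theta$ among the constraints. In case (i)
the strong second-order condition is vacuous, because the gradients with
positive multipliers span $\R^{n_\theta}$. In both cases the
Karush--Kuhn--Tucker (KKT) system is therefore strongly
regular~\cite[Thm.~4.1]{robinson}. By~\cite[Thm.~2.1]{robinson}, for $(m',v)$
near $(m,0)$ the KKT system of $J_{m'}(v)$ has a unique solution near the
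original one. This solution is continuous at $(m,0)$, and it is Lipschitz in
$v$ uniformly in $m'$.

That KKT point is feasible. By compactness of $\Theta$ and uniqueness of
$\theta^*$, all global minimizers thus tend to $\theta^*$ as $(m',v)\to(m,0)$.
By linear independence they are KKT points whose multipliers also converge, so
they coincide with the local solution. The envelope formula
$\nabla J_{m'}=-(\theta,\mu)$, with $\mu$ the multiplier of $m'_g\le b$, now
gives stability for small $\kappa$. In case (i) the $n_\theta$ multipliers
remain positive. The minimizer is then the locally unique solution of
$n_\theta$ equations that do not contain $a$. In case (ii) it stays away from
the boundary of $\Theta$. \qed

\subsection{Proof of Lem.~\ref{lem:lin}}

Write $J=J_{\hat m}$. On the ball $\|v\|<\kappa$ we have $|J|=\Oh(1)$ and
\begin{equation}\label{eq:taylor}
\big|J(v)-J(v')+\hat\theta(v')^\top(a-a')+\hat\mu(v')^\top(b-b')\big|
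\le\|v-v'\|^2/(2\kappa).
\end{equation}
Taking $v'=0$ bounds $\nabla J(0)$. Since $\nabla J$ is Lipschitz,
$\|\hat\mu\|\le\Lambda$ on the ball for a constant $\Lambda\ge1$. Set
\[
\tau=\frac{\kappa}{4\max\{1,\operatorname{diam}\Theta\}},\qquad
\rho=\frac{\tau}{3+\Lambda},\qquad s=\frac{\kappa}{4\Lambda},
\]
and let $|d|=|m-\hat m|\le\rho$.

\textbf{Step 1: the zero of $H$.} On the ball,
$\|F\|\le(2+\Lambda)\rho\le\kappa/4$. The maps $\hat\theta$ and $\hat\mu$ are
$(1/\kappa)$-Lipschitz, so $F$ has Lipschitz constant at most
$(3+\Lambda)\rho/\kappa\le1/4$. Hence $-F$ has a unique fixed point
$v^*=(a^*,b^*)$, and $\|v^*\|\le\kappa/4$. With $\Delta=\|v-v^*\|$,
\begin{equation}\label{eq:mono}
\ip{H(v)}{v-v^*}\ge\tfrac34\Delta^2,\qquad\|H(v)\|\le\tfrac54\Delta .
\end{equation}
Replacing $m$ by $m'$ changes $F$ by at most $(2+\Lambda)|m-m'|$. So $v^*$ and
$\mu^*=\hat\mu(v^*)$ are $\Oh(1)$-Lipschitz functions of $m$. Define
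\[
\Psi^0(m)=v^*+s(0,\mu^*),\qquad
\Psi^i(m)=v^*-s(0,\mathbf e_i)\ \ (i\in[N]),\qquad
\Psi^{N+1}(m)=v^* .
\]
These points lie in $B$. We extend the maps to all of $\M$ by first applying
the radial retraction onto $\{|m-\hat m|\le\rho\}$, which is $2$-Lipschitz.

Put $\theta^*=\hat\theta(v^*)$ and $D=d_0+\mu^{*\top}d_g$. The equation
$H(v^*)=0$ says that $a^*=-\nabla D(\theta^*)$ and $b^*=-d_g(\theta^*)$. The
Hessian of $D$ has norm at most $(1+\Lambda)\rho\le\tau$. Thus, with
$x=\theta-\theta^*$,
\begin{equation}\label{eq:D}
|D(\theta)-D(\theta^*)+a^{*\top}x|\le\tfrac\tau2\|x\|^2
\qquad\text{for all }\theta\in\Theta.
\end{equation}
Also, $\hat m_g(\hat\theta(v))\le b$ gives
\begin{equation}\label{eq:feas}
m_g(\hat\theta(v))\le H^b(v).
\end{equation}

\textbf{Step 2: $\theta^*$ is globally optimal for $m$.} It is feasible
by~\eqref{eq:feas}. Let $\theta$ be any point with $m_g(\theta)\le0$. Choose
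$a=a^*+\tau x$ and $b=-d_g(\theta)$. Then $\|b-b^*\|\le\tau\|x\|$,
$\|(a,b)\|\le3\kappa/4$ and $\hat m_g(\theta)\le b$. By~\eqref{eq:taylor},
\[
\hat m_0(\theta)-a^\top\theta\ge J(a,b)
\ge\hat m_0(\theta^*)-a^\top\theta^*-\mu^{*\top}(b-b^*)-\tfrac{\tau^2}{\kappa}\|x\|^2 .
\]
We add $d_0(\theta)-d_0(\theta^*)$, rearrange, and use~\eqref{eq:D} and
$\tau\le\kappa/4$:
\[
m_0(\theta)-m_0(\theta^*)\ge D(\theta)-D(\theta^*)+a^{*\top}x
+\big(\tau-\tfrac{\tau^2}{\kappa}\big)\|x\|^2\ge0 .
\]
Hence $J_m(0)=m_0(\theta^*)$.

\textbf{Step 3: expansion of the cost.} Now let $\|v\|<\kappa$ and
$\theta=\hat\theta(v)$, so that $\|x\|\le\Delta/\kappa$. The other side
of~\eqref{eq:taylor} gives
\[
\hat m_0(\theta)-\hat m_0(\theta^*)\le a^\top x-\mu^{*\top}(b-b^*)+\Delta^2/(2\kappa).
\]
Substitute $b-b^*=H^b(v)-d_g(\theta)+d_g(\theta^*)$ and add
$d_0(\theta)-d_0(\theta^*)$. By~\eqref{eq:D},
\begin{equation}\label{eq:cost}
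\ell_0(\theta)\le-\mu^{*\top}H^b(v)+\tfrac\tau2\|x\|^2+(a-a^*)^\top x+\frac{\Delta^2}{2\kappa}
\le-\mu^{*\top}H^b(v)+\frac2\kappa\Delta^2 .
\end{equation}

\textbf{Step 4: conclusion.} We use~\eqref{eq:mono}, \eqref{eq:feas},
\eqref{eq:cost} and $s\le\kappa/4\le1/4$. For every $\|v\|<\kappa$,
\begin{align*}
\ip{H(v)}{v-\Psi^0(m)}&\ge\tfrac34\Delta^2-s\mu^{*\top}H^b(v)\ge\tfrac14\Delta^2+s\ell_0(\theta),\\
\ip{H(v)}{v-\Psi^i(m)}&\ge\tfrac34\Delta^2+sH_i^b(v)\ge\tfrac14\Delta^2+s\ell_i(\theta),\\
\ip{H(v)}{v-\Psi^{N+1}(m)}&\ge\tfrac14\Delta^2+s\|H(v)\|^2\ge\tfrac14\Delta^2+s\ell_{N+1}(\theta).
\end{align*}
This is~\eqref{eq:lin} when $P$ is the identity. If $\hat m$ is pinned and
$v=(a,b)\in B$, apply these inequalities at $v'=(a^*,b)$, whose norm is below
$\kappa$. We have $\hat\theta(v')=\hat\theta(v)$, $PH(v')=PH(v)$ and
$v'-\Psi^j(m)=P(v-\Psi^j(m))$, and~\eqref{eq:lin} follows. \qed

\subsection{The Predictor and the Coarse Estimator}

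An \emph{expert} $e$ is a rule that maps $z_1,\dots,z_t$ to a slice
$m_t^e\in\M$ with values in $[-C,C]^{N+1}$. The next lemma uses the device of
enumerating the mistakes of an online learner~\cite{bendavid,rst}.

\begin{lemma}\label{lem:cover}
For each $\eta\in(0,1]$ there is a set $\mathcal E_\eta$ of experts with
$\ln|\mathcal E_\eta|=\Oh(\eta^{-2}\ln(2T/\eta))$ and the following property.
For all $f,g$ as in Assumption~\ref{as:rkhs} and all $z_1,\dots,z_T$, some
$e\in\mathcal E_\eta$ satisfies $|m_t^e-m_{z_t}|\le\eta$ for every $t$.
\end{lemma}

\begin{proof}
By H\"older continuity there are a net in $\Theta$ of size
$\Oh(\eta^{-n_\theta/\alpha})$ and a constant multiple $\eta'$ of $\eta$ with
this property. If $m,m'\in\M$ and $|m-m'|>\eta$, then some partial derivative,
of order at most two, of some component of $m-m'$ exceeds $\eta'$ in absolute
value at a net point. By Assumption~\ref{as:smooth}, evaluating such a
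derivative at a given context is a functional $\ip{\cdot}{\chi}$ on $\Hil_i$
with $\|\chi\|\le L$.

Start from $h_0=\dots=h_N=0$. At step $t$, repeat the following while the slice
of $(h_0,\dots,h_N)$ at $z_t$ is more than $\eta$ from $m_{z_t}$. Pick $i$,
$\chi$ and a sign with $\pm\ip{g_i-h_i}{\chi}>\eta'$. Replace $h_i$ by the
projection of $h_i\pm\eta'\chi/L^2$ onto the ball of radius $C$ in $\Hil_i$.

Each correction decreases $\|g_i-h_i\|^2$ by at least $(\eta'/L)^2$, so there
are at most $(N+1)(CL/\eta')^2$ of them. Given the contexts, a correction is
specified by its step, component, net point, derivative and sign. Let
$\mathcal E_\eta$ contain one expert for each list of at most that many
specifications. At step $t$ the expert carries out the corrections listed for
that step and outputs its slice at $z_t$.
\end{proof}

The predictor combines chaining~\cite{gaillard} with the reduction
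of~\cite{cutkosky} for staying inside a convex set.

\begin{lemma}\label{lem:pred}
Consider a run of at most $S\le T$ steps in which $\|\zeta_t\|\le G$. There is
a predictor such that, for every $j$ and over every initial part of the run,
\[
\sum\nolimits_t\ip{\zeta_t}{v_t-\Psi_t^j(m_{z_t})}\le\Ot(G\sqrt S).
\]
\end{lemma}

\begin{proof}
Let $c$ be the Lipschitz constant in Lem.~\ref{lem:lin}. We use levels
$k=0,\dots,\lceil\log_2T\rceil$. At level $0$ there is an adviser for each $j$
and $e\in\mathcal E_1$, who proposes $\Psi_t^j(m_t^e)$. At level $k\ge1$ there
is an adviser for each $j$, $e\in\mathcal E_{2^{-k}}$ and
$e'\in\mathcal E_{2^{1-k}}$. This adviser proposes
$\Psi_t^j(m_t^e)-\Psi_t^j(m_t^{e'})$, projected onto the ball of radius
$3c2^{-k}$.

Each level averages its proposals by exponential weights. Let $\bar v_t$ be the
sum of these averages, and let $v_t$ be its projection onto $B$. Let $n_t$ be
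the unit vector along $\bar v_t-v_t$, or zero if $\bar v_t\in B$. All levels
use the loss $\ip{\bar\zeta_t}{\cdot}$ with
$\bar\zeta_t=\zeta_t+\|\zeta_t\|n_t$. For $h\in B$ we have
$\ip{n_t}{v_t-h}\ge0$, and hence
\begin{equation}\label{eq:proj}
\ip{\bar\zeta_t}{\bar v_t-h}\ge\ip{\zeta_t}{v_t-h}+\ip{\zeta_t}{\bar v_t-v_t}
+\|\zeta_t\|\,\|\bar v_t-v_t\|\ge\ip{\zeta_t}{v_t-h}.
\end{equation}

With $A$ advisers and losses in $[-l,l]$, exponential weights tuned for $S$
steps has regret at most $l\sqrt{2S\ln A}$ on every initial
part~\cite[Thm.~2.2]{cbl}. At level $k$ we have $l=\Oh(G2^{-k})$ and
$\ln A=\Ot(4^k)$. So each level has regret $\Ot(G\sqrt S)$.

Let $e_k\in\mathcal E_{2^{-k}}$ be given by Lem.~\ref{lem:cover} for the
realized contexts. Compare level $0$ with $(j,e_0)$ and level $k$ with
$(j,e_k,e_{k-1})$. The projection leaves these proposals unchanged, so their
sum telescopes to a point within $c/T$ of $\Psi_t^j(m_{z_t})$. Summing over the
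levels and applying~\eqref{eq:proj} proves the claim.
\end{proof}

We turn to the coarse estimator. Clipping changes the conditional mean of an
observation by $\Oh(T^{-2})$, by the sub-Gaussian tail bound. Since $\M$ is
compact, there are a constant $\epsilon\in(0,1]$ and a finite grid
$\mathcal G$ such that, for $m,m'\in\M$,
\begin{equation}\label{eq:grid}
\max_{\iota\in\mathcal I}\big|m[\iota]-m'[\iota]\big|\le12\epsilon
\quad\Longrightarrow\quad|m-m'|\le\min\{\rho,\xi/4\},
\end{equation}
where $m[(i,\theta)]=m_i(\theta)$. Otherwise a limit of counterexamples on
finer and finer grids would give two distinct slices that agree everywhere. We
may assume that the clipping bias is at most $\epsilon/2$. If it is not, then
$T=\Oh(1)$ and Thm.~\ref{thm:main} is trivial with $M>T$.

The estimator keeps a probability vector $w_t$ on
$\mathcal E=\mathcal E_\epsilon$, which is initially uniform. For each $\iota$
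it takes a $w_t$-weighted median of the values $m_t^e[\iota]$ and rounds it to
the nearest multiple of $\epsilon$. A \emph{candidate} is a slice in $\M$
within $6\epsilon$ of all these rounded medians. The output $\hat m_t$ is a
pinned candidate if there is one. Failing that, it is a regular candidate, then
any candidate, then zero. The rounded medians take finitely many values, so
this choice is a fixed finite table.

Call step $t$ \emph{accurate} if $m_{z_t}$ is a candidate. On an accurate step,
$|\hat m_t-m_{z_t}|\le\min\{\rho,\xi/4\}$ by~\eqref{eq:grid}. Moreover,
$\hat m_t$ is then pinned if $z_t$ is pinned, and it is pinned or regular if
$z_t$ is regular.

The weights change only at probes, through pairwise comparisons of experts
(compare the pairwise tests of~\cite{wgs}). Suppose that the probe $\iota$
returns $y$, and write $p_e=m_t^e[\iota]$. With $\beta=\epsilon/(32Y^2)$, set
\[
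X_e=\sum_{e':\,|p_e-p_{e'}|>4\epsilon}w_t(e')\operatorname{sign}(p_e-p_{e'})
\Big(y-\frac{p_e+p_{e'}}2\Big),\qquad w_{t+1}(e)=w_t(e)(1+\beta X_e).
\]
By antisymmetry $\sum_ew_t(e)X_e=0$. Also $|\beta X_e|\le2\beta Y\le1/2$. So
$w_{t+1}$ is a positive probability vector.

\begin{lemma}\label{lem:coarse}
With probability at least $1-\delta/5$, at most $\Ot(\sqrt T)$ steps are
inaccurate.
\end{lemma}

\begin{proof}
Fix $e$. Condition on the past and on $z_t$, and suppose that
$|m_t^e-m_{z_t}|\le\epsilon$. Let $\pi_\iota$ be the weight of the experts
whose value at $\iota$ differs from that of $e$ by more than $4\epsilon$. If
$\iota$ is probed, then $|\E y-p_e|\le3\epsilon/2$. This gives
$\E X_e\ge\epsilon\pi_\iota/2$, while $X_e^2\le4Y^2\pi_\iota$. Since
$(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$,
\[
\E(1+\beta X_e)^{-1}\le1-\beta\epsilon\pi_\iota/2+8\beta^2Y^2\pi_\iota
=1-\beta\epsilon\pi_\iota/4 .
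\]
If $\pi_\iota<1/2$ for all $\iota$, then every median is within $5\epsilon$ of
the true value and the step is accurate. On an inaccurate step some $\iota$
therefore has $\pi_\iota\ge1/2$, and it is probed with probability
$T^{-1/2}/|\mathcal I|$.

Let $\lambda=\beta\epsilon/(8|\mathcal I|\sqrt T)$, and let $I_t$ count the
inaccurate steps up to $t$. Consider $\exp(\lambda I_t)/w_{t+1}(e)$, frozen
just before the first step at which $|m_t^e-m_{z_t}|>\epsilon$. By the above,
this is a nonnegative supermartingale with initial value $|\mathcal E|$. By
Markov's inequality and a union bound, with probability at least $1-\delta/5$
its final value is at most $5|\mathcal E|^2/\delta$ for every $e$. By
Lem.~\ref{lem:cover}, some expert is never frozen. Hence
$I_T\le\lambda^{-1}\ln(5|\mathcal E|^2/\delta)=\Ot(\sqrt T)$.
\end{proof}

Call a step \emph{exceptional} if it is inaccurate or is a probe. By
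Lem.~\ref{lem:coarse} and the Chernoff and Azuma inequalities, we can fix a
number $1\le M=\Ot(\sqrt T)$ such that, with probability at least
$1-3\delta/5$,
\begin{equation}\label{eq:event}
\text{at most $M$ steps are exceptional,}\qquad
\Big|\sum_{\tau\le t}\big(y_{i,\tau}-g_i(x_\tau)\big)\Big|\le M
\quad\text{for all }i,t .
\end{equation}
This is the value of $M$ used in Alg.~\ref{alg:main}.

\subsection{Bound Cumulative Regret}

Pinned, regular and fallback steps are called \emph{optimization steps}. Let
$\ell_{j,t}$ denote $\ell_j(\theta_t)$ for the slice $m_{z_t}$.

\begin{lemma}\label{lem:opt}
With probability at least $1-\delta$, the event~\eqref{eq:event} holds together
with the following. For all $j\le N$ and $t\le T$, the sum of $\ell_{j,\tau}$
over the accurate optimization steps $\tau\le t$ is at most
\[
\mathcal B=\Ot\big(\sqrt T+T_1^{2/3}+\gamma_{T_2}\sqrt{T_2}\big).
\]
The sum of $\ell_{N+1,\tau}$ over the accurate pinned steps is $\Ot(\sqrt T)$.
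\end{lemma}

\begin{proof}
Consider one run of the predictor. For the pinned run take $r=0$, $G=\Ot(1)$
and any $j\le N+1$. For a regular run take $G=\Ot(1/r)$ and any $j\le N$. In
the latter case $\theta_t\in\Theta$, because $r\le\kappa$.

Let $\E_t$ condition on everything that precedes the dither and the noise of
step $t$. Both $v_t$ and $\Psi_t^j(m_{z_t})$ are then fixed. Let $H$ be the
residual~\eqref{eq:H} for $\hat m_t$ and $m_{z_t}$. It is $\Oh(1)$ whether or
not the step is accurate. By Taylor's formula and the symmetry of $u_t$,
\[
\E_t\zeta_t=PH(v_t)+\big(\Oh(r),\ \Oh(r^2+T^{-2})\big),\qquad
\E_t\ell_{j,t}=\ell_j(\hat\theta(v_t))+\Oh(r^2).
\]
In a regular run, the clipping bias $\Oh(T^{-2}/r)$ of the $a$-part is included
in $\Oh(r)$.

Put $Z_t=s\ell_{j,t}-\ip{\zeta_t}{v_t-\Psi_t^j(m_{z_t})}$. We always have
$|Z_t|=\Ot(G)$ and $\E_tZ_t\le\Oh(1)$. On an accurate step Lem.~\ref{lem:lin}
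applies, and the $a$-part of the comparator is $a^*$. Therefore
\[
\E_tZ_t\le-\tfrac14\|P(v_t-v^*)\|^2+\Oh\big(r\|a_t-a^*\|+r^2+T^{-2}\big)
\le\Oh(r^2+T^{-2}).
\]
The last inequality holds because either $r=0$ or $P$ is the identity.

Apply the maximal Azuma inequality to $Z_t-\E_tZ_t$, with a union bound over
$j$ and the $\Oh(\ln 2T)$ runs. Then add the bound of Lem.~\ref{lem:pred}. With
probability at least $1-\delta/5$, the sum of $\ell_{j,t}$ over the accurate
steps of any initial part of any run is at most
\[
\Ot(G\sqrt S+Sr^2)+\Oh(\text{number of inaccurate steps in the run}).
\]
On~\eqref{eq:event} the last terms add up to $\Oh(M)$. The first term is
$\Ot(\sqrt T)$ for the pinned run and $\Ot(S^{2/3})$ for a regular run. The
context of an accurate regular step is not pinned, so there are at most $T_1+M$
regular steps. Their doubling runs contribute $\Ot((T_1+M)^{2/3})$ in total.

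It remains to treat fallback steps. At most $T_2$ of them are accurate. If
$T_2\le M$, these contribute $\Oh(M)$. Otherwise there are at most $2T_2$
fallback steps in all. On the event of Lem.~\ref{lem:gp}, the point
$\theta^*(z_t)$ is feasible for the fallback problem. Hence
$\ell_{j,t}\le g_j(x_t)-\underline g_{j,t}(x_t)$ for $j=0,\dots,N$. The
right-hand sides are nonnegative, and their sum is
$\Ot((1+\gamma_{T_2})\sqrt{T_2})$.
\end{proof}

\subsection{Bound Cumulative Violation}

\begin{lemma}\label{lem:vio}
On the event of Lem.~\ref{lem:opt}, $\Vio_t=0$ for all
$(1+2C/\xi)M\le t\le T$, and the number of repair steps is
$\Oh(\mathcal B+M)$.
\end{lemma}

\begin{proof}
On an accurate repair step, Assumption~\ref{as:slater} and
$|\hat m_t-m_{z_t}|\le\xi/4$ give $g_i(x_t)\le-\xi/2$ for all $i\in[N]$. Write
$\Sigma_{i,t}=\sum_{\tau\le t}g_i(x_\tau)$.

If there is no optimization step up to time $t$, then
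$\Sigma_{i,t}\le CM-\frac\xi2(t-M)$. This is nonpositive in the stated range.
Otherwise let $\tau\le t$ be the last optimization step. The repair rule was
not triggered at $\tau$, so $\Sigma_{i,\tau-1}\le-3CM+M$ by~\eqref{eq:event}.
Between $\tau+1$ and $t$, only exceptional steps can increase the sum. Thus
$\Sigma_{i,t}\le-3CM+M+C+CM\le0$.

Now let $n\ge1$ be the number of repair steps, and let $t$ be the last of them.
For some $i$, the repair rule, \eqref{eq:event} and Lem.~\ref{lem:opt} give
\[
-3CM-M<\Sigma_{i,t-1}\le\mathcal B+CM-\tfrac\xi2(n-1-M).
\]
Hence $n=\Oh(\mathcal B+M)$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:main}}

Work on the event of Lem.~\ref{lem:opt}. The claim about $\Vio_t$ is in
Lem.~\ref{lem:vio}. Accurate optimization steps contribute at most
$\mathcal B$ to the regret. The other steps are exceptional steps or repairs.
There are $\Oh(\mathcal B+M)$ of them, and each contributes at most $2C$. This
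proves the regret bound.

If $T_1=0$, every accurate optimization step is a pinned step. By the last part
of Lem.~\ref{lem:opt} and the Cauchy--Schwarz inequality, these steps
contribute $\Ot(T^{3/4})$ to $\Vio_T^+$. Accurate repairs contribute nothing,
and exceptional steps contribute $\Oh(M)$. \qed

\subsection{Proof of Thm.~\ref{thm:lower}}

Let $c_0=0.01$. The contexts cycle through $z^1,\dots,z^K$ with $K\le T$, so
$z^j$ occurs $n_j\le2T/K$ times. Each function $u$ below satisfies
$|u|\le c_0$. By~\eqref{eq:index}, the norms of $u$ and $\theta u$ are bounded
independently of $T$, and this fixes $C$. We use Pinsker's inequality
$\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. We also use the fact that
$\E_+X+\E_-X'\ge c(1-\mathrm{TV})$ whenever $X,X'\ge0$ and $X+X'\ge c$.

In (a)--(c) we take $f=-\theta$ and $g=\theta-u(z)$. For $\|v\|<1/4$, the
minimizer in~\eqref{eq:value} is $b+u(z)$ and $J(v)=-(1+a)(b+u(z))$. All
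contexts are thus pinned and regular, and Assumption~\ref{as:slater} holds at
$\theta=-1$. Moreover $\Reg_T=-\sum_tg(x_t)$.

\textbf{(a)} Compare $u=0$ with the constant $u=-\Delta$, where
$\Delta=c_0/\sqrt T$. Here $\mathrm{KL}=c_0^2/2$, so $\mathrm{TV}\le c_0$.
Under the second problem, $\sum_t\theta_t\le-T\Delta$ with probability at least
$0.99$. Under the first, this event has probability at least $0.98$, and it
implies $\Reg_T\ge c_0\sqrt T$.

\textbf{(b)} Let $K=\lceil T^{1/(q+1)}\rceil$, $\Delta=c_0K^{-q/2}$ and
$u=\Delta\sum_j\omega_j\varphi_j$, with independent uniform signs $\omega_j$.
Then $\Reg_T+2\Vio_T^+=\sum_t|\theta_t-u(z_t)|$. Flipping $\omega_j$ alone
gives $\mathrm{KL}=2n_j\Delta^2\le4c_0^2$, so $\mathrm{TV}\le1/2$. At every
visit to $z^j$ we get $\E_+|\theta_t-\Delta|+\E_-|\theta_t+\Delta|\ge\Delta$.
Averaging over the signs gives the bound
$T\Delta/2=\Omega(T^{(q+2)/(2q+2)})$.

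\textbf{(c)} Let $K=\lceil T^{1/q}\rceil$ and $\Delta=c_0K^{-(q-1)/2}$. Compare
$u=0$ with $u=-\Delta\varphi_j$. Here $\mathrm{KL}=n_j\Delta^2/2\le c_0^2$, so
$\mathrm{TV}\le c_0$. Safety in the second problem requires
$\theta_t\le-\Delta$ at $z^j$. Under $u=0$ we therefore have
$\mathbb P(\theta_t>-\Delta)\le0.02$ for every $t$. By Markov's inequality and
safety under $u=0$, with probability at least $0.95$ all $\theta_t$ are
nonpositive and at least half of them are at most $-\Delta$. Then
$\Reg_T\ge T\Delta/2=\Omega(T^{(q+1)/(2q)})$.

\textbf{(d)} We apply the argument of~\cite{shamir} in each context. Take
$g=-1$ and $f=\theta^2/2-\theta u(z)$. Define $\Delta$ and $u$ as in (b), but
with $K=\lceil T^{1/(2q+1)}\rceil$. The minimizer in~\eqref{eq:value} is
$a+u(z)$ and $J(v)=-(a+u(z))^2/2$, so all contexts are regular.

Fix all signs except $\omega_j$. Let $R_\pm=\frac12\E_\pm\sum(\theta_t\mp\Delta)^2$
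be the expected regret at $z^j$ under $\omega_j=\pm1$, where sums run over the
visits to $z^j$. If $R_+\le n_j\Delta^2$, then
\[
\mathrm{KL}=2\Delta^2\,\E_+\sum\theta_t^2\le2\Delta^2(4R_++2n_j\Delta^2)
\le12n_j\Delta^4\le24c_0^4 ,
\]
so $\mathrm{TV}\le1/2$. Since
$\frac12(\theta-\Delta)^2+\frac12(\theta+\Delta)^2\ge\Delta^2$, we obtain
$R_++R_-\ge n_j\Delta^2/2$. The same inequality is trivial if
$R_+>n_j\Delta^2$. Averaging over the signs gives
$\E\Reg_T\ge T\Delta^2/4=\Omega(T^{(q+1)/(2q+1)})$.

\textbf{(e)} Take $g=-1$ and $f=-\theta u(z)$, with $K$, $\Delta$ and $u$ as in
(b). The regret of a visit to $z^j$ is $\Delta|\theta_t-\omega_j|$, and
flipping $\omega_j$ gives $\mathrm{KL}\le2n_j\Delta^2$. The argument of (b)
yields $\E\Reg_T\ge T\Delta/2$. \qed

\end{document}
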